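# Fundamental Limits of Blind Covert Packet Insertion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covert packet insertion hides extra packets in an overt stream from a warden who checks packet timings. Soltani, Goeckel, Towsley and Houmansadr showed that order $\sqrt N$ packets can be hidden among $N$ on a renewal channel whose inter-packet delay density $p$ is known and smooth. We determine how much smoothness is needed when only the warden knows $p$. The covert transmitter and receiver know only that dilating $p$ by $e^u$ moves it by at most $L|u|^s$ in Hellinger distance. For every such density, they must hold the warden's advantage to a fixed $\epsilon<1/2$ on either side of the receiver, who removes the inserted packets. The earlier conditions imply $s=1$. We construct a scheme that inserts order $\sqrt N$ packets on every finite-mean channel in the class when $s\ge 1/4$, and we prove that $1/4$ cannot be lowered. For every $s\in(0,1]$, the scheme is order-optimal on each channel that lies strictly inside the class, has finite variance, and has $xp(x)$ of bounded variation. When $s<1/4$, the optimum on each such channel is $o(\sqrt N)$. It is $\Theta(N^{4s/(4s+1)})$ if packets have a minimum spacing, and $\Theta(N^{(8s+1)/(12s+3)})$ if the traffic is in fact Poisson.

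## I. Introduction

Encryption conceals what a message says, but it leaves an observer free to learn that a message was sent. Covert communication aims to conceal this as well. On Gaussian channels and most discrete memoryless channels it obeys a square root law: $N$ channel uses carry order $\sqrt N$ covert bits [1]–[3].

Soltani, Goeckel, Towsley and Houmansadr carried this law over to packet streams [4]–[6]. They proved that order $\sqrt N$ packets can be inserted covertly into a Poisson stream of $N$ packets. They proved the same for renewal streams whose inter-packet delay (IPD) density satisfies the classical regularity conditions of maximum likelihood estimation. Those conditions exclude, for example, the uniform and Pareto laws. Later work treats covert insertion of jobs into queues [7], [8], where some insertion policies fall short of the square root [7]. In these works the covert party knows the traffic model.

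Unknown cover distributions have been studied in steganography, with a sender who draws on a black-box or imperfect sampler [9], [10]. Closer to our problem is *sample amplification*, introduced by Axelrod, Garg, Sharan and Valiant [11] and developed in [12]. There one must turn $n$ samples from an unknown law into a larger set that fools a verifier who knows the law. Packet insertion has different constraints: the IPDs must fill a given time interval, and no packet can leave a node before it arrives.

We use the scenario of [6]. Jack sends packets to Steve along a path through Alice and then Bob. Alice inserts packets and Bob removes them. The warden Willie watches either the link into Bob or the link out of Bob, and Alice and Bob do not know which. In the renewal scheme of [6], Bob builds a backlog by dilating time slightly. That scheme uses the IPD density $p$ only through one number, its Fisher information for scale. It is therefore *blind*: a bound on the smoothness of $p$ is enough to run it. This is valuable, since a warden who operates the network may know $p$ far better than an intruder does. We ask how far the smoothness requirement can be weakened while the scheme stays blind.

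We measure smoothness by the exponent $s$ with which the Hellinger distance between $p$ and its dilations vanishes. The conditions of [6] give $s=1$, and a density with a jump has $s\le 1/2$. Our results are the following.

1. If $s\ge1/4$, one blind scheme inserts order $\sqrt N$ packets on every finite-mean channel in the class. This covers the uniform and finite-mean Pareto laws.
2. If $s<1/4$, no scheme that is covert on the whole class attains order $\sqrt N$, even when the actual traffic is Poisson.
3. For every $s$ we find the optimal order channel by channel. It depends on $s$ and on how often very short IPDs occur.

The last two statements concern covertness levels $\epsilon<1/2$ and channels strictly inside the class that have finite variance and $xp(x)$ of bounded variation.

We take from [6] the plan in which Bob builds a backlog and Alice then substitutes her packets for Jack's. We take from [11], [12] the idea of mixing resampled data into fresh data. The idea of a detector that checks both the support and the number of repeated values is from [11]. The new ingredient in the construction is a step that converts time lag into backlog by omitting short IPDs. The new ingredient in the converse is a length-weighted accounting which shows that no scheme converts at a better rate.

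Section II gives the model. Section III treats Poisson traffic and Section IV general renewal traffic. Sections V–VII contain the discussion, open questions and conclusion.

## II. System Model and Definitions

### A. System Model

Jack's IPDs $X_1,X_2,\dots$ are i.i.d. with density $p$ on $(0,\infty)$ and distribution function $F$. His $j$th packet leaves at time $\tau_j=X_1+\dots+X_j$. When the mean is finite, $\lambda=1/\mathbb E X_1$ is his rate, and for a time horizon $T$ we put $N=\lambda T$. Links are noiseless and instantaneous.

Alice may buffer and release Jack's packets and may insert her own. Bob recognizes and removes all of Alice's packets, and he may buffer and release Jack's. Let $J(t)$, $A(t)$ and $B(t)$ be the finite numbers of packets sent by Jack, Alice and Bob up to time $t$. We use the same letters for the three streams. Let $K(t)$ count Alice's own packets. Then

$$B(t)\le A(t)-K(t)\le J(t).\tag{1}$$

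A *blind scheme* specifies, for each $T$, causal randomized rules for Alice and Bob that are the same for every $p$. Their only information about the actual density comes from Jack's packet times. Thus $A$, $B$ and $K$ on $[0,T]$ are functions of $J$ on $[0,T]$ and of independent randomness. Our construction uses no shared secret, while our converse permits one.

Willie knows $p$ and the scheme, but he cannot authenticate packets. He sees the packet times in $[0,T]$ of either $A$ (Setting 1) or $B$ (Setting 2).

### B. Definitions

Under $H_0$, Alice and Bob only relay, so $A=B=J$. Under $H_1$, they run the scheme. We write $\mathbb P_{FA}$ and $\mathbb P_{MD}$ for Willie's probabilities of false alarm and missed detection.

**Definition 1 (Covertness).** A blind scheme is *$\epsilon$-covert on a class* $\mathcal P$ of densities if $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\epsilon$ for every $T$, every $p\in\mathcal P$, both settings and every test. Equivalently, the laws of Willie's observation under $H_0$ and $H_1$ are within $\epsilon$ in total variation (TV).

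Let $f(y)=e^yp(e^y)$ be the density of $\ln X_1$. Dilating the IPDs translates $f$.

**Definition 2 (Smoothness).** Let $d_p(u)=\|\sqrt{f(\cdot+u)}-\sqrt f\|_2$. For $0<s\le1$ and $L>0$, let $\mathcal P(s,L)$ be the class of densities with $d_p(u)\le L|u|^s$ for all real $u$. A density is *strictly inside* $\mathcal P(s,L)$ if it belongs to $\mathcal P(s,L_0)$ for some $L_0<L$.

These classes do not depend on the unit of time. Since $d_p\le\sqrt2$, we have $\mathcal P(s',L)\subseteq\mathcal P(s,\max\{L,\sqrt2\})$ for $s<s'$.

We use the following standard facts [13]. The Hellinger distance $\|\sqrt g-\sqrt{g'}\|_2$ bounds TV from above. Its square is subadditive over products and is at most the relative entropy $\mathcal D$. Also, $\mathrm{TV}\le\sqrt{\mathcal D/2}$ and $\mathrm{TV}\le\sqrt{\chi^2}$.

Under the conditions of [6], dilation by $1/(1-\rho)$ has relative entropy $c\rho^2/2+O(\rho^3)$, where $c$ is the Fisher information. As $d_p$ is even and subadditive, such a density lies in $\mathcal P(1,\sqrt{c/2})$.

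**Definition 3 (Standard density).** A density is *standard* if it has finite variance and $xp(x)$ has finite total variation $V$ on $(0,\infty)$.

The exponential, gamma, Weibull, lognormal, uniform and finite-variance Pareto densities are standard. Every standard density satisfies

$$f\le V,\qquad d_p(u)^2\le\|f(\cdot+u)-f\|_1\le V|u|.\tag{2}$$

Throughout, limits are taken as $T\to\infty$, "with high probability" means with probability tending to one, and

$$\gamma=\min\Big\{\frac12,\ \frac{4s}{4s+1}\Big\}.\tag{3}$$

## III. Poisson Channels

If Alice knows that the traffic is Poisson, she can insert order $\sqrt N$ packets [6]. Here the traffic is still Poisson, but she must be covert on every channel in $\mathcal P(s,L)$.

**Theorem 1.** Let $0<s\le1$, $L\ge2$, $0<\epsilon<1/2$, and

$$\gamma_P=\min\Big\{\frac12,\ \frac{8s+1}{12s+3}\Big\}.$$

There is a blind scheme, $\epsilon$-covert on $\mathcal P(s,L)$, that inserts $\Omega(N^{\gamma_P})$ packets with high probability on a Poisson channel. Conversely, no blind scheme that is $\epsilon$-covert on $\mathcal P(s,L)$ inserts $\omega(N^{\gamma_P})$ packets with high probability on a Poisson channel.

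**Proof.** An exponential density is standard and has

$$d_p(u)^2=2-\frac{2}{\cosh(u/2)}\le\min\{2,u^2/4\}.$$

It therefore lies in $\mathcal P(s,\sqrt2)$, and so strictly inside $\mathcal P(s,L)$. Also $F(x)=\Theta(x)$ as $x\to0$. Theorem 2 below and (5) with $a=1$ give the exponent $(1+\gamma)/3=\gamma_P$. ∎

The exponent has the following informal explanation. Bob can fall behind Jack by replacing $k$ short IPDs with copies of longer ones that he has seen, each perturbed by a relative amount $h$. The stream already contains about $N^2h$ pairs of IPDs this close, so the copies are hidden if $k\lesssim N\sqrt h$. Each copy may land where $p$ vanishes with probability about $h^{2s}$, so he also needs $k\lesssim h^{-2s}$. Together with the usual limit $k\lesssim\sqrt N$, the best $h$ gives $k\approx N^\gamma$ and a lag of about $N^\gamma/\lambda$.

Bob then spends this lag. Omitting an IPD shorter than $\delta$ costs at most $\delta$ of lag and leaves one more packet in his buffer. There are about $N\lambda\delta$ such IPDs, so he can omit $\sqrt{N\lambda\delta}$ of them unnoticed. Setting $\delta\sqrt{N\lambda\delta}=N^\gamma/\lambda$ gives a backlog of $N^{(1+\gamma)/3}$.

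## IV. Renewal Channels

Let $p$ have finite mean. The function $\delta\sqrt{F(\delta)}$ is continuous, runs from $0$ to $\infty$, and is strictly increasing where it is positive. Hence there is a unique $\delta_N>0$ for which

$$\kappa_p(N):=\sqrt{NF(\delta_N)}=\frac{N^\gamma}{\lambda\delta_N}.\tag{4}$$

For $N\ge1$ we have $\delta_N\le\delta_1$, so $\kappa_p(N)=\Omega(N^\gamma)$. If $s\ge1/4$, then $\delta_N$ is constant and $\kappa_p(N)=\Theta(\sqrt N)$. If $s<1/4$, then $\delta_N\sqrt{F(\delta_N)}\to0$, so $F(\delta_N)\to0$ and $\kappa_p(N)=o(\sqrt N)$. Solving (4) in two common cases gives

$$\kappa_p(N)=\begin{cases}\Theta(N^\gamma)&\text{if }F(x_0)=0\text{ for some }x_0>0,\\[2pt] \Theta\big(N^{(1+a\gamma)/(2+a)}\big)&\text{if }F(x)=\Theta(x^a)\text{ as }x\to0.\end{cases}\tag{5}$$

We first bound the visibility of Bob's two operations. Given a *pool* of $n$ IPDs and a width $h>0$, a *replay* is a uniformly chosen member of the pool multiplied by $e^U$, where $U$ is independent and uniform on $[-h,h]$.

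**Lemma 1 (Replaying).** Let $p\in\mathcal P(s,L)$, $0<q_1\le q_2\le q_3$, $R=\ln(q_3/q_2)$ and $0\le\theta\le1$. Draw $2n$ i.i.d. IPDs from $p$ and use the first $n$ as a pool. For each of the last $n$, independently draw a replay $Z$ and a coin with heads probability $\theta$. Replace the IPD by $Z$ if the coin shows heads, the IPD is at most $q_1$, and $Z\in[q_2,q_3]$. Then the TV distance between the resulting law and $p^{\otimes2n}$ is at most

$$\Big(2n\theta^2+\frac{\theta^2R}{2h}+4n\theta L^2h^{2s}\Big)^{1/2}.\tag{6}$$

**Proof.** Given the pool, $\ln Z$ has density

$$\hat f(y)=\frac1{2nh}\sum_{i=1}^n\mathbf 1\{|y-\ln X_i|\le h\}.$$

Let $I=[\ln q_2,\ln q_3]$ and $\pi=\int_I\hat f$. Given the pool, the logarithms of the last $n$ outputs are i.i.d. with density

$$g=f\cdot\big(1-\theta\pi\mathbf 1_{(-\infty,\ln q_1]}\big)+\theta F(q_1)\hat f\,\mathbf 1_I.$$

Below $\ln q_1$ we have $(\sqrt g-\sqrt f)^2\le\theta^2f$. On $I$ we have

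$$(\sqrt g-\sqrt f)^2\le\min\Big\{\theta\hat f,\ \frac{\theta^2\hat f^2}{4f}\Big\}.\tag{7}$$

Elsewhere $g=f$.

Put $\bar f(y)=\mathbb E\hat f(y)=\frac1{2h}\int_{-h}^hf(y+u)\,du$. Since $2nh\hat f(y)$ is binomial, $\mathbb E\hat f^2\le\bar f^2+\bar f/(2nh)$. Points with $\bar f=0$ contribute nothing to the expectation of (7). Where $f\ge\bar f/4>0$, the second bound in (7) has expectation at most $\theta^2(\bar f+1/(2nh))$. Where $f<\bar f/4$, the first bound has expectation $\theta\bar f\le4\theta(\sqrt{\bar f}-\sqrt f)^2$. By convexity of $t\mapsto(\sqrt t-\sqrt{f(y)})^2$,

$$\int\big(\sqrt{\bar f}-\sqrt f\big)^2\le\frac1{2h}\int_{-h}^hd_p(u)^2\,du\le L^2h^{2s}.$$

Adding the contributions,

$$\mathbb E\|\sqrt g-\sqrt f\|_2^2\le2\theta^2+\frac{\theta^2R}{2nh}+4\theta L^2h^{2s}.$$

The pool is left unchanged, so the TV distance is at most $\mathbb E\big[(n\|\sqrt g-\sqrt f\|_2^2)^{1/2}\big]$. Jensen's inequality gives (6). ∎

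**Lemma 2 (Skipping).** Let $0<F(\delta)<1$, $0<\phi\le1/2$ and $m\ge1$. Call an IPD *short* if it is at most $\delta$. In an infinite i.i.d. sequence from $p$, delete each short IPD independently with probability $\phi$ until $m$ short IPDs have been kept. The remaining sequence is within $\phi\sqrt m$ in TV of an i.i.d. sequence from $p$.

**Proof.** Let $z=F(\delta)$. Up to its $m$th short term, the remaining sequence is drawn i.i.d. from the density $p(x)(1-\phi\mathbf 1\{x\le\delta\})/(1-\phi z)$. After that it is drawn i.i.d. from $p$. Given which terms are short, the values have the same law as under $p$.

The two laws therefore differ only in the first $m$ waiting times for a short term. These are independent geometric variables, with parameter $z'=(1-\phi)z/(1-\phi z)$ in place of $z$. The relative entropy between the two geometric laws is $1/z'$ times that between the corresponding Bernoulli laws. Bounding the latter by the $\chi^2$ divergence,

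$$\mathcal D\le\frac{m(z-z')^2}{z'z(1-z)}=\frac{m\phi^2(1-z)}{(1-\phi)(1-\phi z)}\le2m\phi^2.$$

The bound $\mathrm{TV}\le\sqrt{\mathcal D/2}$ completes the proof. ∎

**Theorem 2.** Let $0<s\le1$, $L>0$ and $0<\epsilon<1/2$. There is a blind scheme, $\epsilon$-covert on $\mathcal P(s,L)$, such that for every $p\in\mathcal P(s,L)$ with finite mean there is $c>0$ with

$$\mathbb P_p\big(K(T)\ge c\,\kappa_p(N)\big)\to1.\tag{8}$$

Conversely, let $p$ be standard and strictly inside $\mathcal P(s,L)$. For every $\alpha>0$ there is $C$ such that, for all large $T$, every blind scheme that is $\epsilon$-covert on $\mathcal P(s,L)$ satisfies

$$\mathbb P_p\big(K(T)>C\kappa_p(N)\big)\le2\epsilon+\alpha.\tag{9}$$

In particular, order $\sqrt N$ is attainable with high probability on such a channel if and only if $s\ge1/4$.

**Proof.** *(Achievability)*

***Construction:*** Alice sends one packet at each time $\tau_j$, so she and Bob both see every $X_j$. At time $\tau_j$, Bob either *skips* index $j$ and sets $Y_j=0$, or chooses a value $Y_j>0$. Unless stated otherwise, $Y_j=X_j$. His *schedule* is to send the oldest of Jack's packets in his buffer at time $\sigma_j=Y_1+\dots+Y_j$, for each $j$ that is not skipped.

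*Phase 0 (calibration).* Let $n=J(T/20)+1$. For $i=1,2,3$, let $q_i$ be the $\lceil in/4\rceil$th smallest of $X_1,\dots,X_n$. Set

$$R=\ln\frac{q_3}{q_2},\qquad c_0=\frac{(\epsilon/4)^2}{2+R+4L^2},\qquad\theta=c_0n^{\gamma-1},\qquad h=n^{2\gamma-2}.$$

*Phase 1 (recording).* The IPDs $X_{n+1},\dots,X_{2n}$ form the pool. Let $X_{(1)}<\dots<X_{(n)}$ be its sorted values. Let $\pi$ be the probability that a replay from this pool falls in $[q_2,q_3]$.

*Phase 2 (replaying).* For $2n<j\le3n$, Bob obtains $Y_j$ from $X_j$ by the rule of Lemma 1. Let $n'$ be the number of these $j$ with $X_j\le q_1$, and put

$$\mu=n'\theta\pi,\qquad\Lambda=(q_2-q_1)\mu/2.$$

Let $m$ be the largest index with $\sqrt m\,X_{(m)}\le\Lambda$, and put

$$\delta=X_{(m)},\qquad\phi=\frac{\epsilon}{4\sqrt m},\qquad k=\lfloor m\phi/2\rfloor.$$

These quantities depend only on Jack's timings, so Alice can compute them too. If $m$ does not exist, or $\mu<32/\epsilon$, or $m\phi<64/\epsilon$, the next two phases are cancelled.

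*Phase 3 (skipping).* From index $3n+1$ on, Bob skips each IPD that is at most $\delta$ with probability $\phi$, until he has kept $m$ such IPDs.

*Phase 4 (insertion).* Alice waits until she has seen $2m$ IPDs that are at most $\delta$, counting from index $3n+1$. She stores Jack's next $k$ packets and sends her own in their place. At each later arrival she stores the new packet and sends the oldest stored one.

If $\sigma_j<\tau_j$ for some $j$, or Bob's buffer is empty at a scheduled time, he *abandons* the schedule, empties his buffer and relays Jack's packets from then on.

***Analysis:*** *(Feasibility)* We show that Bob abandons the schedule with probability at most $\epsilon/4$. If Phases 3 and 4 are cancelled, then $Y_j\ge X_j$ for all $j$ and he never does. Otherwise, let $N_{\rm rep}$ and $N_{\rm skip}$ be the numbers of replaced and skipped IPDs, and condition on Jack's stream.

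The variable $N_{\rm rep}$ is binomial with mean $\mu$. The variable $N_{\rm skip}$ is negative binomial with mean $m\phi/(1-\phi)$ and variance $m\phi/(1-\phi)^2$. As $\phi\le1/8$, this mean lies in $[m\phi,8m\phi/7]$ and this variance is at most $2m\phi$. By Chebyshev's inequality,

$$N_{\rm rep}\ge\mu/2\quad\text{and}\quad m\phi/2\le N_{\rm skip}\le2m\phi\tag{10}$$

hold except with probability at most $4/\mu+8/(m\phi)\le\epsilon/4$.

Assume (10). Each replacement adds at least $q_2-q_1$ to the lag $\sigma_j-\tau_j$, so the lag after Phase 2 is at least $\Lambda$. Skipping removes at most $2m\phi\delta\le\sqrt m\,\delta\le\Lambda$. Hence $\sigma_j\ge\tau_j$ for all $j$, and Bob knows each departure time when he needs it. It also follows that the number of departures scheduled by time $t$ is at most

$$J(t)-\#\{j\le J(t):j\text{ is skipped}\}.\tag{11}$$

Phase 3 uses $m+N_{\rm skip}\le2m$ short IPDs, so every skip precedes Alice's first insertion. Since $N_{\rm skip}\ge k$, the quantity (11) is at most $J(t)-K(t)$ for all $t$. This is the number of Jack's packets that Bob has received, so he always has one to send.

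*(Covertness, Setting 1)* The streams $A$ and $J$ have identical timings.

*(Covertness, Setting 2)* Since $n$ is a stopping time, the IPDs after Phase 0 are i.i.d. with density $p$ and independent of Phase 0. Almost surely $0<F(\delta)<1$ when $\delta$ is defined. Apply Lemma 2 conditionally on everything up to the end of Phase 2. It shows that replacing all later IPDs of the schedule by fresh samples from $p$ changes the law of the schedule by at most $\phi\sqrt m=\epsilon/4$.

Next apply Lemma 1 conditionally on Phase 0. By (3), $2\gamma\le1$ and $\gamma\le4s(1-\gamma)$. The square of (6) is therefore

$$2c_0^2n^{2\gamma-1}+\frac{c_0^2R}2+4c_0L^2n^{\gamma-4s(1-\gamma)}\le c_0(2+R+4L^2)=(\epsilon/4)^2.$$

So the whole schedule is within $\epsilon/2$ in TV of Jack's stream, and Bob's actual output is within $3\epsilon/4$. This holds for every $T$ and every $p\in\mathcal P(s,L)$, even if Willie keeps watching after time $T$.

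*(Number of Covert Packets)* Fix $p$ with finite mean and write $\kappa=\kappa_p(N)$. The strong law gives $n/N\to1/20$, and the Glivenko–Cantelli theorem gives $F(q_i)\to i/4$. Since $F$ is continuous, with high probability $q_2-q_1$ is bounded below and $R$ is bounded above by positive constants that depend on $p$. Also $n'/n\to1/4$ in probability. The same holds for $\pi$, because $h\to0$ and $F(e^y)$ is uniformly continuous. Hence $\mu\to\infty$ in probability, and there is $c_1>0$ such that $\Lambda\ge c_1N^\gamma/\lambda$ with high probability.

Let $m_0=\lfloor\min\{c_1^2,1/80\}\kappa^2\rfloor$, which tends to infinity. Given $n\ge N/40$, the number of pool values that are at most $\delta_N$ is binomial with mean $nF(\delta_N)\ge\kappa^2/40$. With high probability it is at least $m_0$, and then

$$\sqrt{m_0}\,X_{(m_0)}\le c_1\kappa\delta_N=c_1N^\gamma/\lambda\le\Lambda.$$

Thus, with high probability, $m\ge m_0$, no phase is cancelled, and $k=\lfloor\epsilon\sqrt m/8\rfloor\ge c\kappa$ for a constant $c>0$.

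It remains to show that Alice finishes by time $T$. Given $n$, the Chernoff bound yields

$$\mathbb P\big(F(X_{(i)})\le i/(2n)\big)=\mathbb P\big(\mathrm{Bin}(n,i/(2n))\ge i\big)\le e^{-i/6}.$$

Summing over $i\ge m_0$ shows that $F(\delta)\ge m/(2n)$ with high probability. In that case, the number of short IPDs among the $8n$ that follow Phase 2 is conditionally binomial with mean at least $4m$. It is at least $2m$ except with probability at most $1/m$. As $k\le n$, Alice finishes by time $\tau_{12n}$ with high probability. Finally, $\tau_{12n}/T\to3/5$. This proves (8).

*(Converse)* Choose the time unit so that $\lambda=1$ and $N=T$. We may assume $\alpha<1/2$, and it suffices to prove (9) with $13\alpha$ in place of $\alpha$. Constants may depend on $p,s,L,\alpha$, but not on $T$ or the scheme.

Chebyshev's inequality for the sums $\tau_j$ gives a constant $C_0$ such that, for large $N$,

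$$\mathbb P_p\big(|J(T)-N|>C_0\sqrt N\big)\le\alpha/2.\tag{12}$$

If $s\ge1/4$, a counting test as in [6] suffices. By covertness, each of $A(T)$ and $B(T)$ is within $C_0\sqrt N$ of $N$ except with probability $\epsilon+\alpha/2$. Then (1) gives (9).

Now let $s<1/4$, so that $\gamma=4s(1-\gamma)<1/2$. Put $M=\lceil N^{2-2\gamma}\rceil$. Then

$$N/M\to0,\qquad N^2/M\le N^{2\gamma},\qquad M^{2s}\le2N^\gamma.\tag{13}$$

*(A nearby channel)* Partition $[0,\infty)$ into $M$ intervals, called *blocks*, each of $p$-probability $1/M$. Let $x_b$ be the left endpoint of block $b$. Partition each block into $r=\lceil1/\alpha\rceil$ intervals of equal probability, called *cells*. For a small constant $\beta>0$, let each block independently *collapse* with probability

$$\eta_b=\min\{1,\ \beta(1+x_b)N^{-\gamma}\}.$$

Define a random function $W$ as follows. On a block that does not collapse, $W=1$. On a collapsed block, $W=r$ on one uniformly chosen cell and $W=0$ on the other cells, which we call *holes*. Then $\tilde p=pW$ is a density. Let $\tilde{\mathbb P}$ denote the experiment in which we draw $W$, draw Jack's IPDs from $\tilde p$, and run the scheme.

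By the IPDs of a stream $S$ we mean the $S(T)$ IPDs completed by time $T$. The stream *visits* a block if one of them lies in it. A block is *new* if it contains none of $X_1,\dots,X_{J(T)+1}$. Define

$$\nu(S)=\sum_{b\text{ new and visited by }S}(1+x_b).$$

**Lemma 3.** There are $\beta>0$ and $C_1$ such that, for all large $N$:

(a) $\tilde p\in\mathcal P(s,L)$ with probability at least $1-\alpha$.

(b) For every event determined by $X_1,\dots,X_{J(T)+1}$ and the scheme's randomness, the probabilities under $\tilde{\mathbb P}$ and $\mathbb P_p$ differ by at most $2\alpha$.

(c) For $S\in\{A,B\}$, we have $\tilde{\mathbb P}\big(\nu(S)>C_1N^\gamma\text{ and no IPD of }S\text{ lies in a hole}\big)\le\alpha$.

The proof is in Appendix A.

*(Willie's detector)* Write $\delta=\delta_N$ and define

$$w_1(x)=1,\qquad w_2(x)=\min\{(x-\delta)^+,\sqrt N\},\qquad\psi(x)=(\delta-x)^+.$$

For a function $w$, let $\Sigma_w(S)$ be the sum of $w$ over the IPDs of $S$, and let

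$$D_w(S)=\Sigma_w(S)-\sum_{b\text{ visited by }S}w(x_b).\tag{14}$$

Up to rounding, $D_w$ is the weight of repeated visits to blocks. Let $\mathrm{age}(S)$ be $T$ minus the sum of the IPDs of $S$. Given $C_2$ and numbers $\bar D_1,\bar D_2$, call $S$ *typical* if:

- (T1) every IPD of $S$ is at most $\sqrt N$, and $\mathrm{age}(S)\le N^\gamma$;
- (T2) $|\Sigma_\psi(S)-N\,\mathbb E_p\psi(X_1)|\le C_2N^\gamma$;
- (T3) $|D_{w_i}(S)-\bar D_i|\le C_2N^\gamma$ for $i=1,2$.

**Lemma 4.** There are a constant $C_2$ and nonrandom $\bar D_1,\bar D_2$, the latter depending on $N$, such that for all large $N$,

$$\mathbb P_p\big(J\text{ is typical and }X_{J(T)+1}\le N^\gamma\big)\ge1-\alpha.$$

The proof is in Appendix B.

On the channel $\tilde p$, Willie decides $H_1$ if his stream is not typical or has an IPD in a hole. Jack's IPDs almost surely avoid the holes. By Lemmas 3(b) and 4, the false alarm probability averaged over $W$ is therefore at most $3\alpha$. By covertness and Lemma 3(a), in each setting Willie decides $H_1$ with $\tilde{\mathbb P}$-probability at most $\epsilon+4\alpha$. Lemma 3(c) then gives, for $S\in\{A,B\}$,

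$$\tilde{\mathbb P}\big(S\text{ is not typical, or }\nu(S)>C_1N^\gamma\big)\le\epsilon+5\alpha.$$

The union of these two events does not refer to $W$, so Lemma 3(b) transfers it to $\mathbb P_p$. Using Lemma 4 once more, with $\mathbb P_p$-probability at least $1-2\epsilon-13\alpha$,

$$J,A,B\text{ are typical},\qquad X_{J(T)+1}\le N^\gamma,\qquad\nu(A),\nu(B)\le C_1N^\gamma.\tag{15}$$

*(Number of Packets)* Assume (15), and let $S\in\{A,B\}$ and $w\in\{w_1,w_2\}$. Each block visited by $S$ is visited by $J$, contains $X_{J(T)+1}$, or is new. Since $0\le w(x)\le1+x$,

$$\sum_{b\text{ visited by }S}w(x_b)\le\sum_{b\text{ visited by }J}w(x_b)+(2+C_1)N^\gamma.$$

By (14) and (T3), with $C_3=2+C_1+2C_2$,

$$\Sigma_w(S)\le\Sigma_w(J)+C_3N^\gamma.\tag{16}$$

Taking $w=w_1$ and $S=A$ gives

$$A(T)-J(T)\le C_3N^\gamma.\tag{17}$$

For $x\le\sqrt N$ we have $\delta=x-w_2(x)+\psi(x)$. Summing over the IPDs of any typical stream,

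$$\delta\,S(T)=T-\mathrm{age}(S)-\Sigma_{w_2}(S)+\Sigma_\psi(S).$$

Subtract this identity for $B$ from the one for $J$. Then (T1), (T2) and (16) with $w=w_2$ give

$$\delta\,\big(J(T)-B(T)\big)\le(1+C_3+2C_2)N^\gamma.\tag{18}$$

By (4), $N^\gamma=\delta\kappa_p(N)\le\delta_1\kappa_p(N)$. Combining (1), (17) and (18),

$$K(T)\le A(T)-B(T)\le(C_3\delta_1+1+C_3+2C_2)\,\kappa_p(N).$$

This proves (9). ∎

## V. Discussion

### A. Comparison with dilation

Let $p$ be uniform on $[1,2]$. If Bob dilates $n$ IPDs by $1/(1-\rho)$ with $\rho\le1/2$, as in [6], each leaves the support with probability $2\rho$. Covertness forces $n\rho=O(1)$, so his backlog stays bounded. By (2), this density has smoothness $1/2$, and the scheme of Theorem 2 inserts order $\sqrt N$ packets without being told the support or the rate.

### B. The loss is caused by blindness

Suppose that Alice and Bob know $p$. Bob can then use fresh samples from $p$ in place of replays. In Lemma 1 this makes $\hat f=f$, and only the first term of (6) remains. The construction then works with $\gamma=1/2$ for every density with finite mean. Roughness alone therefore costs nothing in order, and neither does blindness when $s\ge1/4$.

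### C. Testing the traffic does not help

One might let Alice and Bob test whether the traffic is Poisson and switch to the Poisson scheme of [6] if it passes. Such a procedure is itself a blind scheme. By Theorem 1, when $s<1/4$ it cannot both attain order $\sqrt N$ on Poisson traffic and stay covert on the class. The channels $\tilde p$ pass their test almost as often as Poisson traffic does, while Willie knows where the holes are.

### D. The term $2\epsilon$

The term $2\epsilon$ in (9) cannot be reduced. With probability $\epsilon$, let Alice add $\lceil T\rceil$ packets without moving Jack's, which is invisible in Setting 2. With probability $\epsilon$, let her instead substitute her own packets for all of Jack's, which is invisible in Setting 1. Otherwise she relays. This scheme is $\epsilon$-covert on every channel and inserts order $N$ packets with probability tending to $2\epsilon$.

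### E. Scope of the converse

As in [6], Willie measures time exactly. Our detector relies on this, since its blocks have probability $o(1/N)$. We also assume that Alice and Bob have no earlier record of the traffic that is hidden from Willie. The converse makes no claim about wardens with coarse clocks, or about covert parties with private training data.

## VI. Future Work

Our bounds match in order only, and the leading constants are not determined. Like the scheme of [6], ours delays Jack's packets by an amount that grows with $N$. We do not know the blind throughput under a fixed delay bound. Dependent IPDs raise a further question, since a replay must then agree with its neighbors and the smoothness threshold may change with the memory of the traffic.

## VII. Conclusion

We studied covert packet insertion when the warden knows the IPD density and the covert parties know only its smoothness $s$. For $\epsilon<1/2$, on every standard channel strictly inside the class, the largest number of packets that can be inserted with high probability has the order $\kappa_p(N)$ given by (4). One scheme attains this order on all of these channels. The square root law of [6] thus extends from smoothness $1$ down to smoothness $1/4$, and below $1/4$ it fails even for Poisson traffic.

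## Appendix A: Proof of Lemma 3

Let $v=\mathbb E_p(1+X_1)^2<\infty$. Since $x_b$ is the left endpoint of a block of probability $1/M$,

$$\frac1M\sum_b\eta_b\le2\beta N^{-\gamma},\qquad\frac1M\sum_b\eta_b^2\le v\beta^2N^{-2\gamma}.\tag{19}$$

*(a)* Let $Q$ be the number of collapsed blocks. By (19) and Markov's inequality, $Q/M\le2\beta N^{-\gamma}/\alpha$ with probability at least $1-\alpha$. Assume this, and assume $Q\ge1$, since otherwise $\tilde p=p$.

Regard $W$ as a function of $y=\ln x$, and write $\sqrt{fW}=\sqrt f+\zeta$ with $\zeta=\sqrt f(\sqrt W-1)$. Each collapsed block contributes at most $2/M$ to $\|\zeta\|_2^2$. Hence

$$\|\zeta(\cdot+u)-\zeta\|_2^2\le8Q/M.$$

The step function $W$ takes values in $[0,r]$ and has at most $4Q$ jumps. So $W(y+u)\ne W(y)$ only on a set of length at most $4Q|u|$. By (2),

$$\begin{aligned}\|\zeta(\cdot+u)-\zeta\|_2&\le\sqrt r\,d_p(u)+\big\|\sqrt f\,\big(\sqrt{W(\cdot+u)}-\sqrt W\big)\big\|_2\\&\le\sqrt{rV|u|}+\sqrt{4QrV|u|}\le3\sqrt{QrV|u|}.\end{aligned}$$

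Let $C'=\max\{8,9rV\}$. Since $\min\{1,t\}\le t^{2s}$, the two bounds and (13) give, for all $u$,

$$\|\zeta(\cdot+u)-\zeta\|_2^2\le C'\frac QM(M|u|)^{2s}\le\frac{4C'\beta}{\alpha}|u|^{2s}.$$

Take $L_0<L$ with $p\in\mathcal P(s,L_0)$. If $4C'\beta/\alpha\le(L-L_0)^2$, the triangle inequality gives $\tilde p\in\mathcal P(s,L)$.

*(b)* We use the second moment method for mixtures, as in [14]. Let $W'$ be an independent copy of $W$. Then

$$\int pWW'=1+\frac1M\sum_b\xi_b,$$

where the $\xi_b$ are independent. We have $\xi_b=0$ unless block $b$ collapses in both copies. In that case $\xi_b=r-1$ with probability $1/r$, and $\xi_b=-1$ otherwise. Thus $\mathbb E\xi_b=0$ and $\mathbb E\xi_b^2\le r\eta_b^2$.

Let $l=\lceil2N\rceil$. For large $N$ we have $l\le3N$ and $lr\le M$. Using $e^t\le1+t+t^2$ for $|t|\le1$, and then (13) and (19),

$$\begin{aligned}1+\chi^2\big(\mathbb E\tilde p^{\otimes l}\,\|\,p^{\otimes l}\big)&=\mathbb E\Big(1+\frac1M\sum_b\xi_b\Big)^l\le\prod_b\mathbb Ee^{l\xi_b/M}\\&\le\exp\Big(\frac{rl^2}{M^2}\sum_b\eta_b^2\Big)\le e^{9rv\beta^2}.\end{aligned}$$

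For small $\beta$, the first $l$ IPDs under $\tilde{\mathbb P}$ and $\mathbb P_p$ can therefore be coupled to agree with probability at least $1-\alpha$. By (12), $\mathbb P_p(J(T)\ge l)\le\alpha$ for large $N$. So the sequences $X_1,\dots,X_{J(T)+1}$ agree with probability at least $1-2\alpha$, which proves (b). Fix $\beta$ small enough for both (a) and (b).

*(c)* Condition on $X_1,\dots,X_{J(T)+1}$ and the scheme's randomness. These determine $S$ and the set of new blocks. Since $J(T)+1$ is a stopping time, the likelihood of the observed IPDs given $W$ is $\prod_{i\le J(T)+1}p(X_i)W(X_i)$. It does not involve the new blocks. Their states are thus conditionally independent and keep their prior laws.

Pick one IPD of $S$ in each new block $b$ that $S$ visits. It lies in a hole with conditional probability $\eta_b(1-1/r)\ge\eta_b/2$, independently over these blocks. If one of the blocks has $\eta_b=1$, all picks avoid the holes with probability at most $1/r\le\alpha$. Otherwise they do so with probability at most $\exp(-\beta N^{-\gamma}\nu(S)/2)$. Taking $C_1=(2/\beta)\ln(1/\alpha)$ proves (c). ∎

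## Appendix B: Proof of Lemma 4

All probabilities are under $p$. Let $l_-=\lfloor N-C_0\sqrt N\rfloor$ and $l_+=\lceil N+C_0\sqrt N\rceil$. For large $N$ we have $l_+\le2N$, and by (12), $l_-\le J(T)\le l_+$ with probability at least $1-\alpha/2$.

*(T1)* Finite variance gives $2N\,\mathbb P(X_1>\sqrt N)\to0$. So with high probability none of the first $l_+$ IPDs exceeds $\sqrt N$. For a nonlattice renewal process with finite mean, the interval $X_{J(T)+1}$ that covers $T$ converges in law to the length-biased distribution [15, Ch. V]. Hence $\mathrm{age}(J)\le X_{J(T)+1}\le N^\gamma$ with high probability.

*(T2)* By (4), $\mathbb E\psi(X_1)^2\le\delta^2F(\delta)=N^{2\gamma-1}$, and so $\mathbb E\psi(X_1)\le N^{\gamma-1/2}$. Each of the two sums $\sum_{i\le l_\pm}\psi(X_i)$ thus has variance at most $2N^{2\gamma}$ and mean within $O(N^\gamma)$ of $N\,\mathbb E\psi(X_1)$. When $l_-\le J(T)\le l_+$, the value $\Sigma_\psi(J)$ lies between these sums.

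*(T3)* Let $w\in\{w_1,w_2\}$. It is nondecreasing, and $0\le w(x)\le\min\{1+x,\sqrt N\}$. Let $D^{(l)}$ be the statistic (14) computed from $X_1,\dots,X_l$. If $X_l$ lies in block $b$, then

$$\Delta_l:=D^{(l)}-D^{(l-1)}=\big(w(X_l)-w(x_b)\big)+w(x_b)\,\mathbf 1\{X_i\in b\text{ for some }i<l\}\ge0.$$

The oscillations of $w$ over the blocks sum to at most $\sqrt N$. So the first term has mean at most $\sqrt N/M$ and second moment at most $N/M$. Given $X_l$, the indicator equals one with probability at most $l/M$. So the second term has mean at most $2l/M$ and second moment at most $vl/M$, with $v$ as in Appendix A. For $l\le2N$ it follows that

$$\mathbb E\Delta_l\le5N/M,\qquad\mathbb E\Delta_l^2\le2(1+2v)N/M.$$

The Efron–Stein inequality [16, Thm. 3.1] states that a square-integrable function $G$ of independent variables satisfies $\operatorname{Var}G\le\sum_i\mathbb E(G-G_i)^2$, for any square-integrable $G_i$ that do not depend on the $i$th variable. As $D^{(l)}$ is symmetric in its arguments, this and (13) give

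$$\operatorname{Var}D^{(l_\pm)}\le l_\pm\,\mathbb E\Delta_{l_\pm}^2\le4(1+2v)N^{2\gamma}.$$

Also, since $\gamma<1/2$,

$$0\le\mathbb ED^{(l_+)}-\mathbb ED^{(l_-)}=O(N^{3/2}/M)=O(N^{2\gamma-1/2})=O(N^\gamma).$$

When $l_-\le J(T)\le l_+$, the value $D_w(J)$ lies between $D^{(l_-)}$ and $D^{(l_+)}$. For $w=w_i$, set $\bar D_i=\mathbb ED^{(l_-)}$.

Each of the six bracketing variables in (T2) and (T3) has standard deviation $O(N^\gamma)$ and mean within $O(N^\gamma)$ of the required center. By Chebyshev's inequality, for large $C_2$ all six are within $C_2N^\gamma$ of their centers except with probability $\alpha/4$. The total failure probability is at most $\alpha/2+\alpha/4+o(1)$, which is below $\alpha$ for large $N$. ∎
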